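\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bc}{\boldsymbol{c}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\thr}{thr}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Minimax Optimal Relaxed Variable Splitting Coarse Gradient Descent for Sparse Weight Binarized Activation Networks with Overlapping Patches}
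\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse weights and binarized activations make a convolutional network cheap to evaluate but hard to train. Dinh and Xin combined thresholding with coarse gradient descent for a one hidden layer network with Gaussian input. Their convergence theorem needs disjoint patches and exact expected gradients, and its limit only approximates the true filter. We remove these three restrictions with a modified, one-pass version of their method. The filter has $d$ entries, at most $s$ of them nonzero. The $k$ patches may overlap in any way, and the labels may carry noise of variance $\nu^2$. From any initial point in the unit ball, and with the $\ell_0$, $\ell_1$ or transformed-$\ell_1$ penalty, the method reaches error $\varepsilon$ after
$O\big((1+\nu^2)s\log(ed/s)/(k\varepsilon)\big)$
samples, plus a start-up term of lower order in $1/\varepsilon$. The constant does not depend on the overlap, and a matching lower bound holds for every arrangement of the patches. We also prove exact support recovery under a minimum signal condition of optimal order for $s\le d^{1-\Omega(1)}$. An example shows that the unmodified iteration can converge to the negative of the true filter when two patches overlap.
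\end{abstract}

\bigskip
\noindent{\bf Keywords:} Binarized activation, overlapping convolution, variable splitting, coarse gradient, minimax rate, support recovery.

\medskip
\noindent{\bf Running Title:} Sparse binarized networks with overlap.

\medskip
\noindent{\bf AMS Subject Classifications:} 90C26, 68T07, 62C20.

\section{Introduction}

Two common ways to lower the cost of a trained neural network are to set most of its weights to zero and to store each activation in one bit. Both obstruct gradient methods. Sparse penalties are not smooth, and a binary activation has zero derivative almost everywhere. In practice the first difficulty is handled by thresholding. The second is handled by a coarse gradient, or straight-through estimator, which differentiates a surrogate activation in the backward pass \cite{Bengio,YinBlend}.

Dinh and Xin \cite{DX} analyzed the two devices together for the network
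\begin{equation}\label{net}
h(\bw,\bx)=\sum_{i=1}^k\sigma(\bw\cdot\bz_i),\qquad \sigma(t)=\chi_{\{t>0\}},
\end{equation}
where $\bz_1,\dots,\bz_k\in\mR^d$ are patches of a Gaussian input $\bx$. The labels come from a unit filter $\bw^*$, and the population loss is $f(\bw)=\mE(h(\bw,\bx)-h(\bw^*,\bx))^2$. Their relaxed variable splitting coarse gradient descent method (RVSCGD) works with
\begin{equation}\label{lagr}
\mathcal L_\beta(\bu,\bw)=f(\bw)+\lambda P(\bu)+\frac\beta2\|\bw-\bu\|^2 ,
\end{equation}
where $P$ is the $\ell_0$, $\ell_1$ or transformed-$\ell_1$ (T$\ell_1$) penalty. It alternates exact minimization in $\bu$ with a normalized coarse gradient step in $\bw$.

The main theorem of \cite{DX} assumes disjoint patches, access to the expected coarse gradient, an initial angle bounded away from $\pi$, and small parameters. It asserts convergence to a pair $(\bar\bu,\bar\bw)$ near $\bw^*$, with an error bound for $\bar\bu$ that contains the term $\lambda\sqrt d/\beta$. It gives no rate and no sample size. Recovery of the correct sparsity is observed there only numerically.

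Patches of a convolution usually do overlap. This makes the hidden units dependent, and it can create false attractors for RVSCGD (Section \ref{sec:ex}). We ask how accurately a method of this type can learn a sparse filter from finitely many samples when overlap is allowed.

{\bf Contribution.} We give a stochastic version of RVSCGD whose iterates converge to $\bw^*$ itself, for every arrangement of patches and every start in the unit ball. For large $m$, its error after $m$ samples is of order
\[
\frac{(1+\nu^2)\,s\log(ed/s)}{k\,m},
\]
and we prove that no estimator does better. The constants in both bounds are universal, so {\it overlap affects only the start-up cost}. For a one-dimensional convolution of any stride, that cost is polynomial in $k$ and $s$ and logarithmic in $d$. We also bound the error entry by entry, which gives exact support recovery. We know of no earlier recovery guarantee for \eqref{net} with overlapping patches.

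The proof uses two facts. First, if the coarse gradient is evaluated at the normalized sparse variable and suitably scaled, the coupling term in \eqref{lagr} cancels the bias of thresholding. The variable $\bw$ is then a running average of nearly unbiased estimates of $\bw^*$. Second, a surrogate of width $\tau$ responds to a given patch with probability of order $\tau$. It responds to two given patches with probability of order $\tau^2$, even if they overlap, because a finitely supported filter cannot be parallel to its own translate. The patches therefore decouple as $\tau$ shrinks.

{\bf Outline.} Section 2 reviews earlier work, and Section 3 sets up the model and the algorithm. The theorems are stated in Section 4 and proved in Section 5. Section 6 gives the example, and Section 7 concludes.

\section{Related Work}

The closest work is \cite{DX}, together with its counterpart for ReLU activation \cite{DXrelu}. Expected coarse gradients for independent Gaussian patches were computed in \cite{YinBlend,YinSTE}. Jeong, Xin and Yin \cite{JXY} gave a finite sample analysis for independent patches and binary weights, in which $O(d^2)$ samples suffice for recovery from the averaged iterates.

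For overlapping patches and ReLU activation, Brutzkus and Globerson \cite{BG} showed that gradient descent can be trapped. The Convotron of Goel, Klivans and Meka \cite{GKM} learns ReLU and leaky ReLU filters with overlap under symmetric input laws; see also \cite{DG}. Our first phase uses the Convotron direction, and our matrix $A$ is theirs. Those results rely on a Lipschitz activation and do not exploit sparsity.

With $k=1$ and no noise, our problem is one-bit compressed sensing. There the optimal error is $s/m$ up to logarithms \cite{JLBB}, and normalized binary iterative hard thresholding attains it \cite{MM}. For extensions see \cite{CY,CM}. These results use independent measurements with one observation each. They hold uniformly in the signal, whereas ours hold for each fixed $\bw^*$. With disjoint patches, \eqref{net} is an instance of learning from label proportions. For Gaussian bags with a prescribed label count, \cite{BSR} gives efficient algorithms with sample sizes of order $d/\varepsilon^2$ or more.

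Several of our tools come from elsewhere. Evaluating the gradient at projected weights while updating latent ones is the scheme of BinaryConnect \cite{BC}. Shrinking bands and narrow sigmoid surrogates are standard in learning halfspaces \cite{BBZ,DKTZ,ZSA}. Epochs of decreasing radius appear in sparse stochastic optimization \cite{ANW}. Entrywise approximate inverses are used to debias the Lasso \cite{JM}, and truncation is the usual way to get exponential tails from second moments \cite{BCL}.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean or operator norm, and $C,c$ for positive universal constants. Logarithms are natural.

The input $\bx=(x_p)_{p\in\mathbb Z^N}$ has independent $\mathcal N(0,1)$ entries. Fix a window $F\subset\mathbb Z^N$ with $|F|=d$ and distinct positions $p_1,\dots,p_k\in\mathbb Z^N$. The $i$th patch is $\bz_i=(x_{p_i+a})_{a\in F}$. This covers any stride, dilation, spatial dimension and number of input channels. Patches $i$ and $j$ {\it meet} if $p_i+F$ and $p_j+F$ intersect. We observe independent copies of $(\bx,y)$, where
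\begin{equation}\label{model}
y=h(\bw^*,\bx)+\xi,\qquad \mE[\xi\mid\bx]=0,\qquad \mE[\xi^2\mid\bx]\le\nu^2 ,
\end{equation}
$\|\bw^*\|=1$ and $\|\bw^*\|_0\le s\le d$. The bounds $s$ and $\nu$ are known. The setting of \cite{DX} is that of disjoint patches with $\nu=0$.

Put
\[
O_{ij}=\mE\,\bz_i\bz_j^T,\qquad \bar\bz=\sum_i\bz_i,\qquad A=\mE\,\bar\bz\bar\bz^T=\sum_{i,j}O_{ij}.
\]
The entry $(O_{ij})_{ab}$ is $1$ if $p_i+a=p_j+b$ and $0$ otherwise, so $\|O_{ij}\|\le1$. The matrix $A$ is invertible. Indeed, for $\bv\ne0$, the lexicographically largest point $p_i+a$ with $v_a\neq0$ arises from a single pair $(i,a)$, so the linear form $\bv\cdot\bar\bz$ is not zero.

\begin{definition}\label{defQ}
Let $D$ be the largest number of patches that meet a given patch, itself included. Let $q$ be the largest number of terms in an arithmetic progression in $F$ with difference $p_i-p_j$ for some $i\ne j$, with $q=1$ if $k=1$. The {\it overlap number} is
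\[
Q=\max\{D,\min(q,s)\}.
\]
A {\it preconditioner} is a matrix $M$ such that all entries of $MA-I$ are at most $2^{-11}/s$ in absolute value. We fix one and put
\[
\kappa=\max\{1,\ k\max_a(MAM^T)_{aa}\}.
\]
\end{definition}

One may always take $M=A^{-1}$. For disjoint patches this gives $Q=\kappa=1$.

The penalty is $P(\bu)=\sum_a\varphi(u_a)$. Here $\varphi(t)$ is $\chi_{\{t\neq0\}}$, or $|t|$, or the T$\ell_1$ function $(\mathsf a+1)|t|/(\mathsf a+|t|)$ with $\mathsf a>0$ \cite{ZX}. Define its threshold by
\[
\thr(\lambda)=\inf_{t>0}\Big(\frac t2+\frac{\lambda\varphi(t)}t\Big).
\]
This is $\sqrt{2\lambda}$ for $\ell_0$ and $\lambda$ for $\ell_1$. For T$\ell_1$ it is $\lambda(\mathsf a+1)/\mathsf a$ if $2\lambda(\mathsf a+1)\le\mathsf a^2$, and $\sqrt{2\lambda(\mathsf a+1)}-\mathsf a/2$ otherwise. In each case $\thr$ is a bijection of $(0,\infty)$.

For a unit vector $\bv$, let $\Pi=I-\bv\bv^T$ and $\psi(t)=e^{-t^2/2}$. We use a {\it wide} and a {\it narrow} coarse gradient:
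\begin{align}
g_\infty(\bv)&=\sqrt{2\pi}\,\big(h(\bv,\bx)-y\big)\,M\bar\bz,\label{gw}\\
g_\tau(\bv)&=\frac{\sqrt{2\pi}}k\,\big(h(\bv,\bx)-y\big)\sum_{i=1}^k\psi\Big(\frac{\bv\cdot\bz_i}\tau\Big)\Pi\bz_i .\label{gn}
\end{align}
The first replaces $\sigma'$ by a constant, and the second by a bump of width $\tau$. The map $\clip_b$ projects each entry of a vector onto $[-b,b]$.

The algorithm runs in epochs $j=0,1,\dots,J$ with scales $\theta_j=2^{-j}\sqrt s$. Let $\theta_*=2^{-26}Q^{-4}$ and $\tau_j=2^{12}\theta_j$. Epoch $j$ is wide if $\theta_j>\theta_*$ and narrow otherwise. Set
\[
(g^{(j)},V_j)=\begin{cases}
\big(g_\infty,\ 2^5\kappa(Q+\nu^2/k)\big)&\text{in a wide epoch},\\[2pt]
\big(g_{\tau_j},\ 2^9(\tau_j^2+(1+\nu^2)\tau_j/k)\big)&\text{in a narrow epoch}.
\end{cases}
\]
Given confidence parameters $L_j\ge1$, define $\lambda_j,b_j,n_j,\eta_j$ by
\begin{equation}\label{par}
\thr(\lambda_j)=\frac{5\theta_j}{\sqrt s},\quad
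b_j=\frac{32\sqrt s\,V_j}{\theta_j},\quad
n_j=\Big\lceil\frac{2^{27}sV_jL_j}{\theta_j^2}\Big\rceil,\quad
\eta_j=\frac3{n_j}.
\end{equation}
Note that $sV_j\ge\theta_j^2$, so $\eta_j\le\frac12$. The numerical constants are chosen for ease of checking and are not optimized.

\begin{algorithm}[H]
\caption{One-pass RVSCGD}\label{alg}
Initialize $\bw$ with $\|\bw\|\le1$\;
\For{$j=0,1,\dots,J$}{
\For{$n_j$ steps, each with a new sample $(\bx,y)$}{
$\bu\leftarrow\arg\min_{\bu}\ \lambda_jP(\bu)+\frac12\|\bw-\bu\|^2$\;
$\bv\leftarrow\bu/\|\bu\|$, or a fixed coordinate vector if $\bu=0$\;
$\bw\leftarrow\bw-\eta_j\clip_{b_j}\!\big(g^{(j)}(\bv)\big)-\eta_j(\bw-\bv)$\;
}}
\KwOut{$\bu,\bv$}
\end{algorithm}

\medskip
The $\bu$ step minimizes \eqref{lagr} with $\beta=1$, with ties broken by any fixed rule. The $\bw$ step has the same two terms as in \cite{DX}. We depart from \cite{DX} in normalizing the sparse variable and evaluating the coarse gradient there, in using the clipped gradients \eqref{gw} and \eqref{gn}, and in following the schedule \eqref{par}.

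\section{Main Results}

For $\varepsilon,\delta\in(0,\frac12]$, let $\ell=\log(e/\varepsilon)$ and define the start-up cost
\begin{equation}\label{m0}
m_0=s\Big[\kappa Q^8\Big(Q+\frac{\nu^2}k\Big)+\ell\Big]\log\frac{8d\ell}\delta .
\end{equation}

\begin{theorem}\label{main}
Consider model \eqref{model} with any arrangement of patches. Run Algorithm \ref{alg} with the $\ell_0$, $\ell_1$ or T$\ell_1$ penalty from any point of the unit ball. In (i) and (ii), let $J$ be the least index with $36\theta_J\le\varepsilon$, and put $\bar L_j=\log(8d/\delta)+2\log(J+1-j)$. Each of the following holds with probability at least $1-\delta$.

\smallskip\noindent
(i) Take $L_j=\bar L_j$ in wide epochs and $L_j=\bar L_j-\log s$ in narrow ones. Then the output satisfies $\|\bu-\bw^*\|\le\varepsilon$ and $\|\bv-\bw^*\|\le\varepsilon$, and the number of samples is
\begin{equation}\label{mi}
m\le C\,\frac{(1+\nu^2)\,s}{k\,\varepsilon}\log\frac{8d}{s\delta}+Cm_0 .
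\end{equation}

\noindent
(ii) Take $L_j=\bar L_j$, and suppose that $Q^2(Q-1)\sqrt s\,\varepsilon\le2^{-21}$. Then $\|\bv-\bw^*\|\le\varepsilon$,
\begin{gather}
|u_a-w^*_a|\le\tfrac14\varepsilon\big(s^{-1/2}+|w^*_a|\big)\quad\text{for all }a,\label{entry}\\
\{a:|w_a^*|\ge\varepsilon/\sqrt s\}\subset\supp\bu\subset\supp\bw^*,\label{supp}
\end{gather}
and \eqref{mi} holds with $\log(8d/\delta)$ in place of $\log(8d/(s\delta))$.

\smallskip\noindent
(iii) Take $J=\infty$ and $L_j=\log(8d/\delta)+2\log(j+1)$. Then the iterates $\bu$, $\bv$ and $\bw$ all converge to $\bw^*$.
\end{theorem}

\begin{remark}
The condition in (ii) is void for disjoint patches. Suppose that every nonzero entry of $\bw^*$ has magnitude at least $\mu$, and that $\varepsilon=\mu\sqrt s$ is admissible in (ii). Then the support is recovered exactly from
\begin{equation}\label{msupp}
C\,\frac{(1+\nu^2)\sqrt s}{k\,\mu}\log\frac{8d}\delta+Cm_0
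\end{equation}
samples. Deducing this from a Euclidean error bound would require $\varepsilon<\mu$, at the cost of a further factor $\sqrt s$.
\end{remark}

\begin{remark}
Suppose that expected gradients are available, as in \cite{DX}. Take $M=A^{-1}$ and use $\mE g_\infty(\bv)=\bv-\bw^*$ without clipping. The update then gives $\bw^t-\bw^*=(1-\eta)^t(\bw^0-\bw^*)$ exactly, for every $\lambda$ and every overlap.
\end{remark}

\begin{corollary}\label{cor}
Let $F=\{1,\dots,d\}$ and $p_i=(i-1)r$, with any stride $r\ge1$. Then
\[
Q\le\min\{2\lceil d/r\rceil-1,\ \max(k,s)\},
\]
and $M$ can be chosen so that $\kappa\le2^{11}ks$. One can take $\kappa\le2k$ if $kr\ge d$, and $\kappa=1$ if $r\ge d$. In particular, for every stride the sample sizes in Theorem \ref{main} are polynomial in $k$ and $s$ and logarithmic in $d$.
\end{corollary}

\begin{theorem}\label{lower}
Fix any arrangement of patches and $2\le s\le d$. Let $\xi\sim\mathcal N(0,\nu^2)$ be independent of $\bx$, with $\nu\ge0$. Consider any estimator based on $m$ samples.

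\smallskip\noindent
(i) Let $\varepsilon\le Q^{-4}/48$. If, for every $s$-sparse unit $\bw^*$, the error is at most $\varepsilon$ with probability at least $\frac34$, then
\[
m\ge c\,\frac{(1+\nu^2)\,s}{k\,\varepsilon}\log\frac{ed}s .
\]
(ii) Let $d\ge2s$ and $\mu\sqrt s\le Q^{-4}/16$. If, for every $s$-sparse unit $\bw^*$ whose nonzero entries have magnitude at least $\mu$, the support is found with probability at least $\frac34$, then
\[
m\ge c\,\frac{(1+\nu^2)\sqrt s}{k\,\mu}\log\frac{ed}s .
\]
\end{theorem}

\begin{remark}
Take $\delta=\frac14$. Since $m_0=o(1/\varepsilon)$, the bound \eqref{mi} is optimal up to a universal factor for every architecture, once $\varepsilon$ is small enough. The same holds for \eqref{msupp} when $\mu$ is small and $\log(ed/s)$ is comparable to $\log d$. We do not claim that $m_0$ is optimal.
\end{remark}

\section{Proof of Main Results}

\subsection{Proof of Theorem \ref{main}}

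Lemmas \ref{wide}--\ref{moments} bound the bias and variance of the two coarse gradients. Lemma \ref{thresh} deals with thresholding, and Lemma \ref{epoch} shows that each epoch contracts the error.

For a unit vector $\bv$, write
\[
\Delta=\|\bv-\bw^*\|,\qquad R_i=\sigma(\bv\cdot\bz_i)-\sigma(\bw^*\cdot\bz_i),\qquad R=\sum_iR_i .
\]
Then $h(\bv,\bx)-y=R-\xi$. If $(\zeta,U)$ is centered and jointly Gaussian, with $U$ scalar and $\Var U>0$, then regressing $\zeta$ on $U$ gives
\begin{equation}\label{stein}
\mE[\zeta\,\sigma(U)]=\frac{\Cov(\zeta,U)}{\sqrt{2\pi\Var U}} .
\end{equation}

\begin{lem}\label{wide}
(Wide coarse gradient) For every unit $\bv$ and every $a\in F$,
\[
\mE g_\infty(\bv)=MA(\bv-\bw^*),\qquad \mE\,g_\infty(\bv)_a^2\le2^5\kappa(Q+\nu^2/k).
\]
\end{lem}

\begin{proof}
The mean follows from \eqref{stein}. By greedy coloring, the patches fall into at most $Q$ classes, each made of pairwise disjoint patches. In a class of size $k'$ the $R_i$ are independent, centered and bounded by $1$, so their sum has fourth moment at most $3k'^2$. Minkowski's and the Cauchy--Schwarz inequalities give $\mE R^4\le3Q^2k^2$. The variable $\zeta=(M\bar\bz)_a$ is centered Gaussian with variance at most $\kappa/k$. Hence
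\[
\mE\,\zeta^2(R-\xi)^2\le(\mE\zeta^4\,\mE R^4)^{1/2}+\nu^2\mE\zeta^2\le3\kappa Q+\kappa\nu^2/k .
\]
Multiplying by $2\pi$ proves the claim.
\end{proof}

In the next three lemmas $\bv$ is a unit vector and
\begin{equation}\label{local}
\Delta\le\tau\le Q^{-4}/8 .
\end{equation}

\begin{lem}\label{gap}
(Correlation gap) If $i\ne j$ and $\bv'$ lies on the segment from $\bv$ to $\bw^*$, then $|\bv^TO_{ij}\bv'|\le1-1/(4Q^2)$.
\end{lem}

\begin{proof}
Extend $\bw^*$ by zero, so that $\bw^{*T}O_{ij}\bw^*=\sum_aw^*_aw^*_{a+p_i-p_j}$. Split $\supp\bw^*$ into maximal progressions with difference $p_i-p_j$. Each has at most $Q$ terms. The adjacency matrix of a path on $n$ vertices has norm $2\cos\frac\pi{n+1}$. Therefore
\[
|\bw^{*T}O_{ij}\bw^*|\le\cos\frac\pi{Q+1}\le1-\frac2{(Q+1)^2}\le1-\frac1{2Q^2}.
\]
Replacing the two copies of $\bw^*$ by $\bv$ and $\bv'$ changes the left side by at most $2\Delta\le1/(4Q^2)$.
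\end{proof}

\begin{lem}\label{bias}
(Mean of the narrow coarse gradient) We have
\[
\bv-\bw^*-\mE g_\tau(\bv)=a_1(\bv-\bw^*)+a_2\bw^*+\boldsymbol r,
\]
where $0\le a_1\le\Delta^2/\tau^2$, $0\le a_2\le\Delta^2/2$ and $\|\boldsymbol r\|\le6Q^2(Q-1)\tau\Delta$.
\end{lem}

\begin{proof}
Put $\gamma=1/(1+\tau^2)$. Fix $i,j$ and a unit vector $\bv'$. Let $G=\bv\cdot\bz_i$ and $\rho=\bv^TO_{ij}\bv'$, and write $\bv'\cdot\bz_j=\rho G+G'$. The pair $(\Pi\bz_i,G')$ is independent of $G$, with $\Var G'=1-\rho^2$ and $\Cov(\Pi\bz_i,G')=\Pi O_{ij}\bv'$.

Weighting the law of $G$ by $\psi(G/\tau)$ gives $\sqrt{1-\gamma}$ times the law $\mathcal N(0,1-\gamma)$. Under this law $\bv'\cdot\bz_j$ has variance $1-\gamma\rho^2$. So by \eqref{stein},
\begin{gather*}
\sqrt{2\pi}\,\mE\big[\psi(G/\tau)\,\Pi\bz_i\,\sigma(\bv'\cdot\bz_j)\big]=\sqrt{1-\gamma}\;\Gamma_{ij}(\bv'),\\
\text{where}\quad\Gamma_{ij}(\bv')=\frac{\Pi O_{ij}\bv'}{\sqrt{1-\gamma(\bv^TO_{ij}\bv')^2}} .
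\end{gather*}
It follows that
\begin{equation}\label{mean}
\mE g_\tau(\bv)=\frac{\sqrt{1-\gamma}}k\sum_{i,j}\big[\Gamma_{ij}(\bv)-\Gamma_{ij}(\bw^*)\big].
\end{equation}

The terms with $i=j$ contribute $-a_0\Pi\bw^*$, where
\[
a_0=\frac\tau{\sqrt{\tau^2+1-(\bv\cdot\bw^*)^2}}\in\Big[1-\frac{\Delta^2}{2\tau^2},\,1\Big].
\]
Here we used $1-(\bv\cdot\bw^*)^2\le\Delta^2$. Since $\Pi\bw^*=\bw^*-\bv+\frac12\Delta^2\bv$,
\[
\bv-\bw^*+a_0\Pi\bw^*=\big(1-a_0+\tfrac12a_0\Delta^2\big)(\bv-\bw^*)+\tfrac12a_0\Delta^2\,\bw^* .
\]
These coefficients obey the bounds on $a_1$ and $a_2$, because $\tau\le1$.

Now let $i\ne j$, and let $\bv'$ range over the segment from $\bv$ to $\bw^*$. By Lemma \ref{gap}, $W=1-\gamma\rho^2\ge1/(4Q^2)$. Also $\|\Pi O_{ij}\bv'\|^2\le1-\rho^2\le W$. The derivative of $\Gamma_{ij}$ at $\bv'$ in a unit direction $\be$ is
\[
W^{-1/2}\,\Pi O_{ij}\be+W^{-3/2}\,\gamma\rho\,(\bv^TO_{ij}\be)\,\Pi O_{ij}\bv' .
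\]
Its norm is at most $W^{-1/2}+W^{-1}\le6Q^2$. At most $k(Q-1)$ pairs $i\ne j$ have $O_{ij}\ne0$, and $\sqrt{1-\gamma}\le\tau$. So these pairs contribute a vector of norm at most $6Q^2(Q-1)\tau\Delta$ to \eqref{mean}.
\end{proof}

\begin{lem}\label{moments}
(Decoupling of the patches) For every $a\in F$,
\[
\mE R^2\le4k\tau,\qquad \mE\,g_\tau(\bv)_a^2\le2^9\big(\tau^2+(1+\nu^2)\tau/k\big).
\]
\end{lem}

\begin{proof}
Let $\psi_i=\psi(\bv\cdot\bz_i/\tau)$, $X_i=\psi_i(\Pi\bz_i)_a$ and $X=\sum_iX_i$. Let $(Y_i)$ denote either $(X_i)$ or $(R_i)$. We claim that for $i\ne j$ and arbitrary $l,n$,
\begin{gather}
\mE Y_i=0,\qquad \mE Y_i^2\le3\tau,\qquad \mE Y_i^4\le3\tau,\label{one}\\
\mE|Y_iY_j|\le8Q\tau^2,\qquad\mE|Y_iY_jY_lY_n|\le8Q\tau^2 .\label{two}
\end{gather}

{\it One patch.} The factor $(\Pi\bz_i)_a$ is centered Gaussian with variance at most $1$, and is independent of $\psi_i$. Also $0\le\psi_i\le1$ and $\mE\psi_i\le\tau$. This gives \eqref{one} for $X_i$. The variable $R_i\in\{0,\pm1\}$ is centered. It is nonzero with probability $\arccos(\bv\cdot\bw^*)/\pi\le\Delta/2$, which gives \eqref{one} for $R_i$.

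{\it Two patches.} Let $G=(\bv\cdot\bz_i,\bv\cdot\bz_j)$. By Lemma \ref{gap}, $\Cov G\succeq I/(4Q^2)$ and $\det\Cov G\ge1/(4Q^2)$. So the density of $G$ is at most $Q/\pi$, and $\mE\psi_i\psi_j\le2Q\tau^2$. Weight the law of the input by $\psi_i\psi_j$ and normalize. The result is a centered Gaussian law with covariance at most $I$, under which each $(\Pi\bz_l)_a$ has variance at most $1$. H\"older's inequality now proves \eqref{two} for $X$.

For $R$, let $H=((\bw^*-\bv)\cdot\bz_i,(\bw^*-\bv)\cdot\bz_j)$. If $R_iR_j\ne0$, then $\|G\|\le\|H\|$. Write $H=\Lambda G+H'$, with $\Lambda$ a $2\times2$ matrix and $H'$ independent of $G$. Then
\[
2\Delta^2=\mE\|H\|^2\ge\frac{\|\Lambda\|^2}{4Q^2}+\mE\|H'\|^2 ,
\]
so $\|\Lambda\|\le\sqrt8\,Q\Delta\le\frac12$. Thus $R_iR_j\ne0$ implies $\|G\|\le2\|H'\|$. Conditioning on $H'$, this event has probability at most $(Q/\pi)\,4\pi\,\mE\|H'\|^2\le8Q\Delta^2$. This proves \eqref{two} for $R$.

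{\it Summation.} Let $Y=\sum_iY_i$. Each $Y_i$ depends only on patch $i$. By \eqref{local},
\[
\mE Y^2\le\sum_{i,j\text{ meet}}\mE|Y_iY_j|\le3k\tau+8kQ^2\tau^2\le4k\tau .
\]
Expand $\mE Y^4$ over ordered quadruples of indices. Form a graph on the four slots by joining two slots when their patches meet. If a slot is isolated, the term vanishes. The terms with two components of size two contribute at most $3(4k\tau)^2$. The terms with four equal indices contribute at most $3k\tau$.

Every other term has a connected graph and two distinct indices. There are at most $16kQ^3$ of them, as one sees by choosing one of the $16$ spanning trees and then the indices along it. By \eqref{two} they contribute at most $128kQ^4\tau^2\le16k\tau$. Hence $\mE Y^4\le48k^2\tau^2+19k\tau$, and
\begin{align*}
\mE\,g_\tau(\bv)_a^2&\le\frac{2\pi}{k^2}\Big[(\mE X^4\,\mE R^4)^{1/2}+\nu^2\mE X^2\Big]\\
&\le2\pi\Big[48\tau^2+\frac{(19+4\nu^2)\tau}k\Big].\qedhere
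\end{align*}
\end{proof}

The dense variable $\bw$ need not be close to $\bw^*$ in Euclidean norm, so we measure its error differently. Let $S=\supp\bw^*$ and $\alpha_a=s^{-1/2}+|w_a^*|$. For $0\le\omega\le1$ put
\[
K_\omega=\{\be'+\be'':\ |e'_a|\le\alpha_a\text{ for all }a,\ \|\be''\|\le\omega\}.
\]
These sets are convex and symmetric, increase with $\omega$, and contain $\bw^*$. They are preserved when entries are decreased in absolute value. Also $\sum_{a\in S}\alpha_a^2\le4$.

\begin{lem}\label{thresh}
(Thresholding) Suppose that $\bw-\bw^*\in2\theta K_\omega$ and $\thr(\lambda)=5\theta/\sqrt s$. Compute $\bu$ and $\bv$ from $\bw$ as in Algorithm \ref{alg}. Then:

\noindent(a) $|u_a|\le|w_a|$ and $|u_a-w_a|\le\thr(\lambda)$, and $u_a=0$ if $|w_a|<\thr(\lambda)$;

\noindent(b) $\|\bu-\bw^*\|\le18\theta$ and $\|\bv-\bw^*\|\le36\theta$, and $\supp\bu\subset S$ if $\omega=0$;

\noindent(c) $\bv-\bw^*\in50\theta K_\omega$ if $\theta\le1/36$.
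\end{lem}

\begin{proof}
(a) The function $\varphi$ is even, and on $[0,\infty)$ it is nondecreasing and subadditive. We may assume $w_a\ge0$, and then $0\le u_a\le w_a$. Comparing the minimizer $u_a$ with $u_a+t$, for $t>0$, gives $(w_a-u_a)t\le t^2/2+\lambda\varphi(t)$. Hence $w_a-u_a\le\thr(\lambda)$. If $u_a>0$, comparing it with $0$ gives $w_a\ge u_a/2+\lambda\varphi(u_a)/u_a\ge\thr(\lambda)$.

(b) Write $\bw-\bw^*=\be'+\be''$ with $|e_a'|\le2\theta\alpha_a$ and $\|\be''\|\le2\theta\omega$. For $a\in S$, part (a) gives $|u_a-w_a^*|\le7\theta\alpha_a+|e''_a|$. If $a\notin S$ and $u_a\ne0$, then $|w_a|\ge5\theta/\sqrt s$ while $|e'_a|\le2\theta/\sqrt s$. So $|e'_a|\le|e_a''|$ and $|u_a|\le2|e''_a|$. In all cases,
\[
|u_a-w^*_a|\le7\theta\alpha_a\chi_{\{a\in S\}}+2|e''_a| .
\]
This gives $\bu-\bw^*\in7\theta K_\omega$, the bound $\|\bu-\bw^*\|\le14\theta+4\theta$, and the claim on the support. The bound for $\bv$ follows from $\|\bv-\bu\|=|1-\|\bu\||\le\|\bu-\bw^*\|$.

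(c) Here $\|\bu\|\ge\frac12$, so
\[
\bv-\bw^*=\frac{\bu-\bw^*}{\|\bu\|}+\Big(\frac1{\|\bu\|}-1\Big)\bw^*\in14\theta K_\omega+36\theta K_\omega .\qedhere
\]
\end{proof}

Define $\omega_j=0$ in wide epochs and $\omega_j=2^{26}Q^2(Q-1)\theta_j$ in narrow ones. Then $\omega_j\le1$.

\begin{lem}\label{epoch}
(Contraction over an epoch) For each $j$ there are events $E_j$ and $E_j'$ with
\[
\mP(E_j^c)\le2de^{-L_j},\qquad \mP(E_j'^{\,c})\le4(d/s)e^{-L_j},
\]
and with the following property. Assume either that $E_j$ holds and $\omega=\omega_j$, or that the epoch is narrow, $E'_j$ holds and $\omega=1$. If $\bw-\bw^*\in\theta_jK_\omega$ at the start of the epoch, then $\bw-\bw^*\in2\theta_jK_\omega$ throughout it, and $\bw-\bw^*\in\frac14\theta_jK_\omega$ at its end.
\end{lem}

\begin{proof}
Drop the index $j$ and number the steps $t=0,\dots,n-1$. Let $\be^t=\bw^t-\bw^*$, let $\bv^t$ be computed from $\bw^t$, and let $\hat g^t=\clip_b(g(\bv^t))$. Write $\mE_t$ for expectation given all earlier samples. Put $\bar\theta=\theta/(32\sqrt s)$, so that $b=V/\bar\theta$ and $n\ge2^{17}VL/\bar\theta^2$. The update is
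\begin{equation}\label{rec}
\be^{t+1}=(1-\eta)\be^t+\eta B^t+\eta(\mE_t\hat g^t-\hat g^t),\qquad B^t=\bv^t-\bw^*-\mE_t\hat g^t .
\end{equation}
Let $I_t=1$ in a wide epoch, and $I_t=\chi_{\{\|\bv^t-\bw^*\|\le\tau\}}$ in a narrow one. In a narrow epoch $\tau\le2^{-14}Q^{-4}$. So Lemmas \ref{wide} and \ref{moments} give $\mE_t\,g(\bv^t)_a^2\le V$ whenever $I_t=1$.

{\it Step 1: the fluctuation.} Consider the martingale
\[
Z^t=\sum_{l<t}\eta(1-\eta)^{-1-l}I_l\,(\mE_l\hat g^l-\hat g^l),\qquad Z_a^*=\max_{t\le n}|Z^t_a| .
\]
Since $\eta=3/n\le\frac12$, we have $(1-\eta)^{-n}\le4^{\eta n}=64$. So the increments of $Z_a$ are bounded by $b'=384b/n$, and their conditional variances sum to at most $V'=192^2V/n$. Under these two conditions, Freedman's inequality \cite{Freedman} states that
\[
\mP(Z_a^*\ge x)\le2\exp\Big(-\frac{x^2}{2(V'+b'x)}\Big)\qquad(x>0).
\]
Take $x=z\bar\theta$ with $z\ge1$. Then
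\[
\frac{x^2}{2(V'+b'x)}\ge\frac{2^{17}Lz^2}{2(192^2+384z)}\ge zL ,
\]
so $\mP(Z^*_a\ge z\bar\theta)\le2e^{-zL}$. Integrating this tail gives $\mE(Z_a^*-\bar\theta)_+^2\le4\bar\theta^2e^{-L}$. Define
\[
E=\Big\{\max_aZ_a^*\le\bar\theta\Big\},\qquad E'=\Big\{\sum_a(Z_a^*-\bar\theta)_+^2\le s\bar\theta^2\Big\}.
\]
The union bound and Markov's inequality give the stated probabilities. On $E$ all $Z^t$ lie in $\frac\theta{32}K_0$, and on $E'$ they lie in $\frac\theta{32}K_1$.

{\it Step 2: the drift.} We show that $\be^t\in2\theta K_\omega$ implies $I_t=1$ and $B^t\in\frac\theta{16}K_\omega$. Lemma \ref{thresh}(b) gives $\Delta=\|\bv^t-\bw^*\|\le36\theta\le\tau$, so $I_t=1$. Clipping therefore changes each entry of the conditional mean by at most $V/b=\bar\theta$, and this change lies in $\frac\theta{32}K_0$. It remains to show that
\begin{equation}\label{drift}
\bv^t-\bw^*-\mE_t\,g(\bv^t)\in\tfrac\theta{32}K_\omega .
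\end{equation}

In a wide epoch $\omega=0$, so $\bv^t-\bw^*$ has at most $s+1\le2s$ nonzero entries. By Lemma \ref{wide}, the vector in \eqref{drift} is $(I-MA)(\bv^t-\bw^*)$. Its entries are bounded by $2^{-11}s^{-1}\sqrt{2s}\cdot36\theta\le\bar\theta$, as required.

In a narrow epoch we use the three terms of Lemma \ref{bias}. By Lemma \ref{thresh}(c), the first lies in $(36/2^{12})^2\,50\theta K_\omega\subset\frac\theta{128}K_\omega$. The second lies in $648\theta^2K_0\subset\frac\theta{128}K_0$, since $\theta\le2^{-26}$. The third has norm at most $2^{20}Q^2(Q-1)\theta^2\le\omega\theta/64$. Their sum satisfies \eqref{drift}.

{\it Step 3: induction.} Suppose that $\be^l\in2\theta K_\omega$ for all $l<t$. By \eqref{rec} and the first two steps,
\begin{align*}
\be^t&=(1-\eta)^t\be^0+\sum_{l<t}\eta(1-\eta)^{t-1-l}B^l+(1-\eta)^tZ^t\\
&\in\Big((1-\eta)^t+\frac1{16}+\frac1{32}\Big)\theta K_\omega .
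\end{align*}
The factor is less than $2$, which closes the induction. At $t=n$ it is at most $e^{-3}+\frac3{32}<\frac14$.
\end{proof}

We now prove Theorem \ref{main}. At the start, $|w_a-w_a^*|\le1+|w_a^*|\le\sqrt s\,\alpha_a$, so $\bw-\bw^*\in\theta_0K_0$. Moreover,
\[
\tfrac14\theta_jK_\omega\subset\theta_{j+1}K_{\omega'}\qquad\text{whenever }\omega'\ge\omega/2 .
\]
For (i), apply Lemma \ref{epoch} with $E_j$ and $\omega=0$ in wide epochs, and with $E'_j$ and $\omega=1$ in narrow ones. For (ii) and (iii), apply it with $E_j$ and $\omega=\omega_j$ in all epochs. In each case the inclusion above carries the hypothesis from one epoch to the next. The total failure probability is at most $\frac\delta2\sum_{i\ge1}i^{-2}<\delta$.

On the good event, $\bw-\bw^*\in2\theta_jK_\omega$ throughout epoch $j$, for every $j$. Lemma \ref{thresh}(b) gives the Euclidean bounds in (i) and (ii). It also gives (iii), since $K_1$ is bounded and $\theta_j\to0$.

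Under the hypothesis of (ii), $\omega_J\le s^{-1/2}$. So in the last epoch
\[
|w_a-w^*_a|\le4\theta_J/\sqrt s+2\theta_J|w^*_a|\quad\text{for all }a .
\]
By Lemma \ref{thresh}(a), $u_a=0$ for $a\notin S$, and $|u_a-w_a^*|\le9\theta_J\alpha_a\le\varepsilon\alpha_a/4$. This is \eqref{entry}. If $|w_a^*|\ge\varepsilon/\sqrt s$, then $\varepsilon\alpha_a/4<|w^*_a|$, so $u_a\ne0$. This proves \eqref{supp}.

It remains to count samples. We have $n_j\le2^{28}sV_jL_j/\theta_j^2$ and $\theta_J>\varepsilon/72$. In particular there are at most $C\ell$ narrow epochs. Let $j_*\le J$ be the last wide epoch. For $j=j_*-i$ with $i\ge0$,
\[
\theta_j>2^i\theta_*,\qquad L_j\le C\log(8d\ell/\delta)+2\log(1+i).
\]
Summing over $i$, the wide epochs use at most $Cs\kappa(Q+\nu^2/k)Q^8\log(8d\ell/\delta)$ samples.

In a narrow epoch $j=J-i$ we have $L_j=L_J+2\log(1+i)$, and
\[
n_j\le Cs\big(L_J+2\log(1+i)\big)\Big(1+2^{-i}\,\frac{1+\nu^2}{k\varepsilon}\Big).
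\]
So the narrow epochs, if there are any, use at most
\[
Cs\ell\log\frac{8d\ell}\delta+C\,\frac{(1+\nu^2)sL_J}{k\varepsilon}
\]
samples. Here $L_J=\log(8d/(s\delta))$ in (i) and $L_J=\log(8d/\delta)$ in (ii). Theorem \ref{main} follows.\qed

\subsection{Proof of Corollary \ref{cor}}

Patches $i$ and $j$ meet only if $|i-j|r<d$. Hence $D\le\min(k,2\lceil d/r\rceil-1)$. Also $q\le\lceil d/r\rceil$, and the bound on $Q$ follows. If $r\ge d$, then $A=kI$.

Extend $\bv\in\mR^d$ by zero to $\mathbb Z$, and let $T$ be the shift by $r$. Then $\bv^TA\bv=\|\sum_{i=0}^{k-1}T^i\bv\|^2$. Applying $I-T$ to this sum gives
\begin{equation}\label{tel}
\|\bv-T^k\bv\|\le2\sqrt{\bv^TA\bv}.
\end{equation}
If $kr\ge d$, the left side equals $\sqrt2\|\bv\|$. Then $A\succeq I/2$, as in \cite{GKM}, and $M=A^{-1}$ gives $\kappa\le2k$.

In general, put $t=2^{-11}/s$ and $M=(A+t^2I)^{-1}$. Telescoping in both directions from $a$ with step $kr$, we get
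\[
2v_a^2\le\sum_{p\in\mathbb Z}|v_{p+kr}^2-v_p^2|\le2\|\bv\|\,\|\bv-T^k\bv\| .
\]
With \eqref{tel} this gives $v_a^2\le2\|\bv\|\sqrt{\bv^TA\bv}\le t^{-1}\bv^T(A+t^2I)\bv$. Taking $\bv$ to be column $a$ of $M$ shows that $M_{aa}\le1/t$. Since $M$ is positive definite, all its entries are bounded by $1/t$. So all entries of $I-MA=t^2M$ are bounded by $t$, and $M$ is a preconditioner. Finally $MAM\preceq M$, which gives $\kappa\le k/t$.\qed

\subsection{Proof of Theorem \ref{lower}}

Fix $o\in F$, and let $\be_o$ be the corresponding coordinate vector. For $0<\epsilon\le Q^{-4}/16$ and a unit $(s-1)$-sparse vector $\bc\perp\be_o$, put
\[
\bw_{\bc}=\sqrt{1-\epsilon^2}\,\be_o+\epsilon\bc .
\]
Let $H_2$ be the binary entropy function and $\Phi$ the standard normal distribution function.

\begin{lem}\label{info}
(Information bound) Let $\bc$ be uniform on a finite set of such vectors, and let $\bw^*=\bw_{\bc}$. Then the mutual information $\mathcal I$ between $\bc$ and $m$ samples is at most $Cmk\epsilon/(1+\nu^2)$.
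\end{lem}

\begin{proof}
The inputs are independent of $\bc$. The labels are functions of the $mk$ hidden activations and of independent noise. So $\mathcal I$ is at most the entropy of these activations given the inputs. Given only $(\bz_i)_o=t$, the activation $\sigma(\bw_{\bc}\cdot\bz_i)$ equals $1$ with probability $\Phi(t\sqrt{1-\epsilon^2}/\epsilon)$. Entropy is subadditive and decreases under conditioning, whatever the dependence between the patches. Hence
\[
\mathcal I\le mk\int_{\mR}H_2\Big(\Phi\Big(\frac{t\sqrt{1-\epsilon^2}}\epsilon\Big)\Big)\frac{dt}{\sqrt{2\pi}}\le Cmk\epsilon .
\]
This proves the lemma for $\nu\le1$.

For $\nu>1$, bound $\mathcal I$ by the average Kullback--Leibler divergence from the law of the data under $\bw_{\bc}$ to the law under $\be_o$. For each $\bc$ this divergence is $m\,\mE(h(\bw_{\bc},\bx)-h(\be_o,\bx))^2/(2\nu^2)$. Since $\|\bw_{\bc}-\be_o\|\le2\epsilon$, Lemma \ref{moments} applies with $\be_o$ as the true filter, $\bv=\bw_{\bc}$ and $\tau=2\epsilon$. It gives $\mathcal I\le4mk\epsilon/\nu^2$.
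\end{proof}

Since $H_2(\frac14)<0.563$, every integer $n\ge2$ satisfies
\begin{equation}\label{num}
H_2(\tfrac14)+\tfrac14\log(n-1)\le0.9\log n .
\end{equation}
Suppose that $\bc$ is uniform on $n\ge2$ vectors and can be identified with probability at least $\frac34$. Fano's inequality bounds its entropy given the data by the left side of \eqref{num}. Hence $\mathcal I\ge0.1\log n$, and Lemma \ref{info} gives
\begin{equation}\label{fano}
m\ge c\,\frac{(1+\nu^2)\log n}{k\epsilon}.
\end{equation}

Let $s'=s-1$ and $b=\lfloor(d-1)/s'\rfloor$, so that $2b\ge\max(2,d/s)$ and $\log(ed/s)\le3\log(2b)$. Choose $s'$ disjoint blocks of $b$ coordinates in $F\setminus\{o\}$. Consider the $(2b)^{s'}$ vectors $\bc$ that have one entry $\pm1/\sqrt{s'}$ in each block and vanish elsewhere.

(i) Regard these vectors as words of length $s'$ over $2b$ letters. A Hamming ball of radius $s'/4$ contains at most $\exp(s'[H_2(\frac14)+\frac14\log(2b-1)])$ words. By \eqref{num} this is at most $(2b)^{0.9s'}$. A greedy choice therefore gives $n\ge(2b)^{s'/10}>1$ words, any two of which differ in more than $s'/4$ blocks. The corresponding vectors are at distance at least $1/\sqrt2$ from each other. With $\epsilon=3\varepsilon$, the filters $\bw_{\bc}$ are more than $2\varepsilon$ apart. An estimate with error at most $\varepsilon$ then identifies $\bc$, and \eqref{fano} proves (i).

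(ii) Now $b\ge2$, so $\log(ed/s)\le6\log b$. Use the $n=b^{s'}$ vectors with positive signs, and take $\epsilon=\mu\sqrt{s'}$. The filters $\bw_{\bc}$ have distinct supports, and all their nonzero entries are at least $\mu$. So \eqref{fano} proves (ii).\qed

\section{An Example}\label{sec:ex}

The convergence result of \cite{DX} does not extend to overlapping patches if the iteration is left unchanged. That iteration uses the mean of the ReLU coarse gradient $\sqrt{2/\pi}\,R\sum_i\sigma(\bw\cdot\bz_i)\bz_i$, where $R=h(\bw,\bx)-h(\bw^*,\bx)$ and $\|\bw\|=1$. Almost surely, the reflection $\bx\mapsto-\bx$ preserves $R\bz_i$ and sends $\sigma(\bw\cdot\bz_i)$ to $1-\sigma(\bw\cdot\bz_i)$. By \eqref{stein}, the mean is therefore $A(\bw-\bw^*)/(2\pi)$. For disjoint patches this agrees with the formula in \cite{DX}.

Take $k=d=2$ and stride one, so that $A=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$. Let $\bw^*=(1,-1)/\sqrt2$ and $\bw^\perp=(1,1)/\sqrt2$. These are eigenvectors of $A$ with eigenvalues $1$ and $3$. Use the $\ell_0$ penalty with $\sqrt{2\lambda/\beta}<\frac12$, and let $0<\eta'=\eta/(2\pi)<\frac13$.

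Suppose that $\bw=-\cos\phi\,\bw^*+\sin\phi\,\bw^\perp$ with $|\phi|<\pi/12$. Both entries of $\bw$ exceed $\frac12$ in magnitude, so $\bu=\bw$ and the coupling term vanishes. After one step and normalization, the new angle $\phi^+$ satisfies
\[
\tan\phi^+=\frac{1-3\eta'}{1-\eta'(1+\sec\phi)}\,\tan\phi .
\]
On this arc the factor is positive and bounded above by a constant less than $1$. Hence $\bw^t\to-\bw^*$. Any such start with $\phi\ne0$ makes an angle less than $\pi$ with $\bw^*$, and $\beta,\lambda,\eta$ may be taken as small as \cite{DX} requires. By Theorem \ref{main}(iii), Algorithm \ref{alg} converges to $\bw^*$ from the same points with probability at least $1-\delta$.

\section{Conclusion}

A one-pass form of RVSCGD learns a sparse filter of a binarized activation network at the minimax rate, with any of the three penalties and any overlap of the patches. It also recovers the support. The guarantees are for the modified iteration, for Gaussian input, and for known bounds on the sparsity and the noise. Two questions remain open. One is the optimal start-up cost under overlap, for which \eqref{m0} is only an upper bound. The other is whether the same rate holds for all sparse filters at once on a single data set.

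\begin{thebibliography}{99}

\bibitem{ANW} A. Agarwal, S. Negahban and M. Wainwright. Stochastic optimization and sparse statistical recovery: optimal algorithms for high dimensions. {\it NIPS}, 2012.

\bibitem{BBZ} M.-F. Balcan, A. Broder and T. Zhang. Margin based active learning. {\it COLT}, 2007.

\bibitem{Bengio} Y. Bengio, N. L\'eonard and A. Courville. Estimating or propagating gradients through stochastic neurons for conditional computation. arXiv:1308.3432, 2013.

\bibitem{BSR} A. Brahmbhatt, R. Saket and A. Raghuveer. PAC learning linear thresholds from label proportions. arXiv:2310.10098, 2023.

\bibitem{BG} A. Brutzkus and A. Globerson. Globally optimal gradient descent for a ConvNet with Gaussian inputs. {\it ICML}, 2017.

\bibitem{BCL} S. Bubeck, N. Cesa-Bianchi and G. Lugosi. Bandits with heavy tail. {\it IEEE Trans. Inform. Theory}, 59, 2013.

\bibitem{CM} J. Chen and A. Maleki. Instance optimal sparse recovery from nonlinear observations: a unified framework. arXiv:2609.02120, 2026.

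\bibitem{CY} J. Chen and M. Yuan. Optimal quantized compressed sensing via projected gradient descent. arXiv:2407.04951, 2024.

\bibitem{BC} M. Courbariaux, Y. Bengio and J.-P. David. BinaryConnect: training deep neural networks with binary weights during propagations. {\it NIPS}, 2015.

\bibitem{DKTZ} I. Diakonikolas, V. Kontonis, C. Tzamos and N. Zarifis. Learning halfspaces with Massart noise under structured distributions. {\it COLT}, 2020.

\bibitem{DX} T. Dinh and J. Xin. Convergence of a relaxed variable splitting coarse gradient descent method for learning sparse weight binarized activation neural networks. arXiv:1901.09731, 2019.

\bibitem{DXrelu} T. Dinh and J. Xin. Convergence of a relaxed variable splitting method for learning sparse neural networks via $\ell_1$, $\ell_0$, and transformed-$\ell_1$ penalties. arXiv:1812.05719, 2018.

\bibitem{DG} S. Du and S. Goel. Improved learning of one-hidden-layer convolutional neural networks with overlaps. arXiv:1805.07798, 2018.

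\bibitem{Freedman} D. Freedman. On tail probabilities for martingales. {\it Ann. Probab.}, 3:100--118, 1975.

\bibitem{GKM} S. Goel, A. Klivans and R. Meka. Learning one convolutional layer with overlapping patches. arXiv:1802.02547, 2018.

\bibitem{JLBB} L. Jacques, J. Laska, P. Boufounos and R. Baraniuk. Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors. {\it IEEE Trans. Inform. Theory}, 59, 2013.

\bibitem{JM} A. Javanmard and A. Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. {\it J. Mach. Learn. Res.}, 15, 2014.

\bibitem{JXY} H. Jeong, J. Xin and P. Yin. Beyond discreteness: sample complexity analysis of straight-through estimator for 1-bit quantization. arXiv:2505.18113, 2025.

\bibitem{MM} N. Matsumoto and A. Mazumdar. Binary iterative hard thresholding converges with optimal number of measurements for 1-bit compressed sensing. arXiv:2207.03427, 2022.

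\bibitem{YinSTE} P. Yin, J. Lyu, S. Zhang, S. Osher, Y. Qi and J. Xin. Understanding straight-through estimator in training activation quantized neural nets. arXiv:1903.05662, 2019.

\bibitem{YinBlend} P. Yin, S. Zhang, J. Lyu, S. Osher, Y. Qi and J. Xin. Blended coarse gradient descent for full quantization of deep neural networks. {\it Res. Math. Sci.}, 6, 2019.

\bibitem{ZSA} C. Zhang, J. Shen and P. Awasthi. Efficient active learning of sparse halfspaces with arbitrary bounded noise. arXiv:2002.04840, 2020.

\bibitem{ZX} S. Zhang and J. Xin. Minimization of transformed $L_1$ penalty: closed form representation and iterative thresholding algorithms. arXiv:1412.5240, 2014.

\end{thebibliography}

\end{document}
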